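\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CS}{\mathcal{C}^m_{\alpha,\mathrm{Simes}}}
\newcommand{\CA}{\mathcal{C}^m_{\alpha,\textrm{A-Simes}}}

\begin{document}

\title{Simple coverage proofs for batch conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $n$ labeled calibration examples and a batch of $m$ unlabeled ones, a batch
prediction set should contain the whole vector of missing labels with probability at
least $1-\alpha$. Gazin, Heller, Roquain and Solari proved that inverting the Simes test,
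or its Storey-adaptive version, achieves this both for iid data and conditionally on the
labels. We give a self-contained proof of both guarantees in about one page. The error is
shared among the $m$ examples, and each share is bounded on average by $\alpha$ times a
weight, where the weights add up to at most one. No positive dependence theory,
stochastic ordering or inverse moment calculation is needed, and the number of classes
plays no role. A second choice of weights proves conditional coverage for the quantile
estimator, which those authors left open. We also recover their exact coverage theorem,
by rotating the $p$-values around a circle.
\end{abstract}

\section{Introduction}

Split conformal prediction turns the output of a trained classifier into a set of labels
with guaranteed coverage \citep{vovk2005}. \citet{GHRS} extended it to a \emph{batch} of
new examples by combining conformal $p$-values with tests of Simes type. This paper gives
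a simpler proof that the resulting sets are valid.

Formally, write $[r]=\{1,\dots,r\}$ and consider examples
$(X_j,Y_j)\in\mathcal{X}\times[K]$, $j\in[n+m]$. The first $n$ are used for calibration,
and the labels $Y=(Y_{n+i})_{i\in[m]}$ of the others are hidden. A fixed score $S_k(x)$
measures how poorly the label $k$ fits the covariate $x$. For $\alpha\in(0,1)$, we want a
set $\mathcal{C}^m_\alpha\subset[K]^m$ satisfying one of
\begin{align}
&\P(Y\in\mathcal{C}^m_\alpha)\geq 1-\alpha;\label{aim}\\
&\P\big(Y\in\mathcal{C}^m_\alpha\mid (Y_j)_{j\in[n+m]}\big)\geq 1-\alpha.\label{aimcond}
\end{align}
The word \emph{coverage} refers to the probability in \eqref{aim} in the \emph{iid model},
where the examples are iid. It refers to the probability in \eqref{aimcond} in the
\emph{conditional model}, where, given the labels, the $X_j$ are independent and the law
of $X_j$ depends only on $Y_j$. The second model allows any label shift. Averaging
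\eqref{aimcond} over the calibration labels gives coverage conditionally on $Y=y$, for
every $y$.

The main result of \citet{GHRS} is that the Simes and adaptive Simes sets have coverage at
least $1-\alpha$ in both models (their Theorems~2.2 and~2.4). For the Simes set, their
proof combines positive regression dependence within a class \citep{bates2023}, its
stability under independent unions \citep{bogomolov2023} and the theorem of
\citet{BY2001}. For the adaptive set, a leave-one-out bound reduces the problem to $m$
inverse moments. To bound these, they identify the joint law of the modified $p$-values as
a mixture, replace a Poisson binomial variable by a binomial one \citep{klenke2010}, and
then use a binomial inverse moment, Jensen's inequality and beta inverse moments.

Our contributions are the following. First, we remove this chain of calculations. When one
batch score is exchanged with a calibration score, every other $p$-value moves by at most
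one step of its grid. We show that, for this reason alone, the $m$ inverse moments are
bounded by the expectations of $m$ weights whose sum is at most one. This proves both
coverage theorems in both models, and the whole argument is in \S~\ref{sec:mainproof}.
Second, changing the weights settles the conditional coverage of the quantile estimator,
stated as an open problem in \citet[\S~A.1]{GHRS}. Third, we explain the exact coverage of
the Simes set (their Theorem~2.3) by a rotational symmetry. This also gives an independent
proof of its validity, with no leave-one-out step. The results are stated in
\S~\ref{sec:methods} and \S~\ref{sec:estimators}, and proved in \S~\ref{sec:proofs}.

We close with related work. Steps~1 and~2 of our main proof are the known leave-one-out
bound, which we reprove in a few lines. It goes back to \citet{BKY2006} and \citet{BR2009}
under independence and to \citet{marandon2024} for conformal $p$-values, and it is also the
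starting point of \citet[\S~B.3]{GHRS}. For a single calibration sample, the Storey
estimator is treated by \citet{bates2023}, \citet{marandon2024} and \citet{GR2026}, the
quantile estimator by \citet{marandon2024}, and exactness by \citet{mary2022} and
\citet{marandon2024}. For independent $p$-values, \citet{zhao2024} and \citet{IWR2026} point
out that the sum of the inverse moments is easier to bound than its terms. Our Step~3
follows that idea; what we add is the observation that makes it work for dependent
$p$-values lying on several different grids. The rotation argument combines the
uniformity of the histogram of conformal $p$-values \citep{gazin2024} with the ballot
theorem of \citet{takacs1967}, see also \citet{kallenberg1999}. Both facts are proved below
in the form we use.

\section{Coverage for combinations of conformal $p$-values}\label{sec:methods}

As in \citet{GHRS}, the scores $S_{Y_j}(X_j)$, $j\in[n+m]$, are assumed to be almost surely
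distinct.

\subsection{Conformal $p$-values}

Let $\mathcal{D}^{(k)}=[n]$ in the iid model and $\mathcal{D}^{(k)}=\{j\in[n]:Y_j=k\}$ in
the conditional model. In both cases put $n_k=|\mathcal{D}^{(k)}|$ and
\begin{equation}\label{pvalue}
p_i^{(k)}=\frac{1}{n_k+1}\Big(1+\sum_{j\in\mathcal{D}^{(k)}}
\ind{S_{Y_j}(X_j)\geq S_k(X_{n+i})}\Big),\qquad i\in[m],\ k\in[K].
\end{equation}
For a candidate $y\in[K]^m$, let $p_{(1)}(y)\leq\dots\leq p_{(m)}(y)$ be the sorted values
of $(p_i^{(y_i)})_{i\in[m]}$.

\subsection{Simes batch prediction set}

The candidates accepted by the test of \citet{simes1986} form the set
\[
\CS=\{y\in[K]^m:\ m\,p_{(r)}(y)>\alpha r\ \text{ for all } r\in[m]\}.
\]

\begin{theorem}[\citealp{GHRS}, Theorem~2.2]\label{th:simes}
In both models, $\CS$ has coverage at least $1-\alpha$.
\end{theorem}

The proof is in \S~\ref{sec:mainproof}. Nothing is lost to discreteness when the
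thresholds lie on the grids of the $p$-values.

\begin{theorem}[\citealp{GHRS}, Theorem~2.3]\label{th:exact}
In both models, if $\alpha(n_k+1)/m\in\Z$ for every $k\in[K]$, then $\CS$ has coverage
exactly $1-\alpha$.
\end{theorem}

The proof is in \S~\ref{sec:exactproof}, where Theorem~\ref{th:simes} is obtained a second
time.

\subsection{Adaptive Simes batch prediction set}

The adaptive set replaces $m$ by an estimate $\hat m_0(y)$ of the number $m_0(y)$ of
correct coordinates of $y$:
\[
\CA=\{y\in[K]^m:\ \hat m_0(y)\,p_{(r)}(y)>\alpha r\ \text{ for all } r\in[m]\}.
\]
The main choice, modeled on \citet{storey2002}, is
\begin{equation}\label{storey}
\hat m_0(y)=\frac{1}{1-\lambda}\Big(1+\sum_{i\in[m]}\ind{p_i^{(y_i)}\geq\lambda}\Big).
\end{equation}

\begin{theorem}[\citealp{GHRS}, Theorem~2.4]\label{th:adapt}
Let $\lambda\in[0,1)$ satisfy $\lambda(n_k+1)\in\Z$ for every $k\in[K]$. In both models,
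$\CA$ with the estimator \eqref{storey} has coverage at least $1-\alpha$.
\end{theorem}

The proof is in \S~\ref{sec:mainproof}. The quantile estimator, and values of $\lambda$ off
the grids, are covered in \S~\ref{sec:estimators}.

\section{Discussion}

The main proof uses a single probabilistic fact: a batch score is exchangeable with its
calibration scores, given all the other scores. The joint law of the $p$-values is never
computed, which is why $K$ classes are no harder than one. The proof also explains the
non-strict inequality in \eqref{storey}. The weights count the $p$-values strictly above
$\lambda$, the estimator also counts those equal to $\lambda$, and this difference of one
grid step absorbs the dependence. \citet[Remark~3.1]{GR2026} note that the inverse moment
bound can fail with a strict inequality in the estimator. It would be interesting to know
which other estimators can be certified by explicit weights.

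\appendix

\section{Other estimators of $m_0(y)$}\label{sec:estimators}

\subsection{Quantile estimator}

For a fixed $\ell\in[m]$, the quantile estimator \citep{BKY2006} is
\begin{equation}\label{quantile}
\hat m_0(y)=\frac{m-\ell+1}{1-p_{(\ell)}(y)}\in(0,\infty].
\end{equation}
Taking $\ell=\lceil m/2\rceil$ gives the median Simes method of \citet{GHRS}. The next
result, proved in \S~\ref{sec:quantileproof}, answers their question about the conditional
model.

\begin{theorem}\label{th:quantile}
In both models and for every $\ell\in[m]$, $\CA$ with the estimator \eqref{quantile} has
coverage at least $1-\alpha$.
\end{theorem}

\subsection{Rounded Storey estimator}

For arbitrary $\lambda\in(0,1)$, \citet[\S~A.1]{GHRS} put
$\lambda_k=\lfloor\lambda(n_k+1)\rfloor/(n_k+1)$ and use
\begin{equation}\label{rounded}
\hat m_0(y)=\kappa(y)\Big(1+\sum_{i\in[m]}\ind{p_i^{(y_i)}\geq\lambda_{y_i}}\Big).
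\end{equation}
Here $\kappa(y)=(1-\lambda)^{-1}$ in the iid model. In the conditional model, for $m\geq2$,
\[
\kappa(y)=\Big(\frac{1-\min_{k\in[K]}\lambda_k}
{\prod_{i\in[m]}(1-\lambda_{y_i})}\Big)^{1/(m-1)}.
\]
Their proof covers this variant as well, so we include it.

\begin{proposition}\label{prop:rounded}
In both models, $\CA$ with the estimator \eqref{rounded} has coverage at least $1-\alpha$.
\end{proposition}

The proof is in \S~\ref{sec:roundedproof}. It obtains the constant $\kappa(y)$ from
H\"older's inequality, and it is the only place in this paper where a beta moment is used.

\section{Proofs}\label{sec:proofs}

In the conditional model we fix all the labels and call each class a \emph{group}. In the
iid model, all $n+m$ examples form one group. Either way, the scores $S_{Y_j}(X_j)$ are
independent, and identically distributed within each group. Coverage concerns only the
true vector $Y$, so we write
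\[
T_i=S_{Y_{n+i}}(X_{n+i}),\qquad p_i=p_i^{(Y_{n+i})},\qquad p_{(r)}=p_{(r)}(Y),\qquad
N_i=n_{Y_{n+i}}+1.
\]

\subsection{Proof of Theorems~\ref{th:simes} and~\ref{th:adapt}}\label{sec:mainproof}

Let $G=m$ for the Simes set and $G=\hat m_0(Y)$ for the adaptive set. Steps~1 and~2 hold
whenever $G$ is a coordinatewise nondecreasing function of $(p_1,\dots,p_m)$ with values in
$(0,\infty]$.

\paragraph{Step 1: moving one score.}
Fix $i\in[m]$. Let $A$ be the unordered set of $N_i$ scores formed by $T_i$ and the
calibration scores of its group. Let $W_i$ consist of $A$ and the scores of all remaining
examples. Given $W_i$, exchangeability makes $T_i$ uniform on $A$. Since $N_ip_i$ is the
rank of $T_i$ in $A$, counted from the top, $p_i$ is uniform on $\{1/N_i,2/N_i,\dots,1\}$.

For fixed $W_i$, the value $u$ of $p_i$ determines $T_i$, and hence all the $p$-values. We
write $p_j(u)$, $G(u)$ and so on, and put $u_0=1/N_i$. If $j$ is in another group, $p_j(u)$
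is constant. If $j\neq i$ is in the group of $i$, then \eqref{pvalue} reads
\[
N_jp_j=|\{s\in A:s>T_j\}|+\ind{T_i<T_j},
\]
and only the indicator depends on $u$. As $T_i$ decreases when $u$ increases, we get for
every $j\neq i$
\begin{equation}\label{onestep}
p_j(u)\text{ is nondecreasing in }u,\qquad p_j(u)\leq p_j(u_0)+1/N_j.
\end{equation}

\paragraph{Step 2: sharing the error.}
Let $R$ be the largest $r\in[m]$ with $Gp_{(r)}\leq\alpha r$, or $R=0$ if there is none.
Non-coverage is the event $\{R\geq1\}$. On this event at least $R$ indices $i$ satisfy
$Gp_i\leq\alpha R$, so
\[
\ind{R\geq1}\leq\sum_{i\in[m]}a_i,\qquad\text{where }
a_i=\frac{\ind{Gp_i\leq\alpha R}}{R\vee1}.
\]
Fix $i$ and $W_i$, and let $v$ be the largest $u$ with $a_i(u)>0$. By \eqref{onestep},
$G(u)$ is nondecreasing and $R(u)$ is nonincreasing. Hence $a_i(u)\leq\ind{u\leq v}/R(v)$,
and
\begin{equation}\label{share}
\E[a_i\mid W_i]\leq\frac{v}{R(v)}\leq\frac{\alpha}{G(v)}\leq\frac{\alpha}{G(u_0)}.
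\end{equation}
(If there is no such $v$, the left side is zero and the final bound still holds.) For
$G=m$, summing over $i$ proves Theorem~\ref{th:simes}.

\paragraph{Step 3: weights that add up to at most one.}
For the estimator \eqref{storey}, spread a unit mass evenly over the $p$-values strictly
above $\lambda$:
\[
b_i=\frac{\ind{p_i>\lambda}}{1\vee|\{j\in[m]:p_j>\lambda\}|},\qquad\text{so that }
\sum_{i\in[m]}b_i\leq1.
\]
Fix $i$ and $W_i$. If $j\neq i$ and $p_j(u)>\lambda$, then $p_j(u)\geq\lambda+1/N_j$,
because $\lambda N_j$ is an integer. By \eqref{onestep}, this forces
$p_j(u_0)\geq\lambda$. So, for every $u$, the denominator of $b_i(u)$ is at most
$1+|\{j:p_j(u_0)\geq\lambda\}|=(1-\lambda)G(u_0)$. The numerator has conditional mean
$1-\lambda$. Therefore
\begin{equation}\label{weight}
\E[b_i\mid W_i]\geq\frac{1}{G(u_0)}.
\end{equation}
Comparing \eqref{share} with \eqref{weight} gives
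\begin{equation}\label{conclusion}
\P(R\geq1)\leq\sum_{i\in[m]}\E[a_i]\leq\alpha\sum_{i\in[m]}\E[b_i]\leq\alpha,
\end{equation}
which is Theorem~\ref{th:adapt}.\qed

\subsection{Proof of Theorem~\ref{th:exact}}\label{sec:exactproof}

Say that $m$ points of $(0,1]$ are \emph{accepted} if, for every $r\in[m]$, the $r$-th
smallest exceeds $\alpha r/m$. The coverage is the probability that $(p_i)_{i\in[m]}$ is
accepted. We identify $(0,1]$ with the circle $\R/\Z$.

Consider a group with $N-1$ calibration scores and $h$ batch scores. All interleavings of
the two kinds of scores are equally likely. An interleaving is the same thing as a list of
$N$ nonnegative integers with sum $h$, which count the $p$-values equal to
$1/N,2/N,\dots,1$. A cyclic shift permutes these lists. So the multiset of $p$-values of
the group is invariant in law under rotation by $1/N$.

Subtract from all $p$-values of the group one common variable, uniform on $(0,1/N)$ and
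independent of everything else, and call the results $x_i$. By the invariance just shown,
this has the same effect in law as a uniform rotation of the circle. The resulting
multiset is thus invariant in law under every rotation. Since the groups are independent,
so is the full multiset $\{x_1,\dots,x_m\}$. By Lemma~\ref{lem:ballot} and Fubini's
theorem, it is accepted with probability exactly $1-\alpha$.

Now $p_i-1/N_i<x_i<p_i$. Acceptance of $(x_i)$ therefore implies acceptance of $(p_i)$,
which proves Theorem~\ref{th:simes} again. Under the hypothesis of
Theorem~\ref{th:exact}, each threshold $\alpha r/m$ is a multiple of each $1/N_i$. Then
$x_i>\alpha r/m$ if and only if $p_i>\alpha r/m$, and the two acceptance events
coincide.\qed

\subsection{Proof of Theorem~\ref{th:quantile}}\label{sec:quantileproof}

The estimator \eqref{quantile} is nondecreasing in the $p$-values, so only Step~3 changes.
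Order the batch by increasing $p$-value, breaking ties by decreasing score. Put
$b_i=1/(m-\ell+1)$ if $i$ is in position $\ell$ or later, and $b_i=0$ otherwise. Then
$\sum_i b_i=1$.

Fix $i$ and $W_i$, and let $t$ be the $\ell$-th smallest of $p_1(u_0),\dots,p_m(u_0)$. At
least $\ell-1$ indices $j\neq i$ satisfy $p_j(u_0)\leq t$. When $u>t$, each of them precedes
$i$. This is clear if $p_j(u)=p_j(u_0)$. Otherwise, by Step~1, $j$ is in the group of $i$
and $T_j>T_i$, so $p_j(u)\leq u$ and a tie is broken in favor of $j$. Hence
\[
\E[b_i\mid W_i]\geq\frac{\P(p_i>t\mid W_i)}{m-\ell+1}\geq\frac{1-t}{m-\ell+1}
=\frac{1}{G(u_0)}.
\]
This is \eqref{weight}, and \eqref{conclusion} follows.\qed

\subsection{Proof of Proposition~\ref{prop:rounded}}\label{sec:roundedproof}

In the iid model, \eqref{rounded} is at least the estimator \eqref{storey} with parameter
$\lambda_1\leq\lambda$, so Theorem~\ref{th:adapt} applies.

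In the conditional model, put $d_j=N_j-\lfloor\lambda N_j\rfloor\geq1$, so that
$\lambda_{Y_{n+j}}=1-d_j/N_j$. Fix $i$ and let $V$ count the $j\neq i$ with
$p_j(u_0)\geq1-d_j/N_j$. Then $G(u_0)\geq\kappa(Y)(1+V)$, so by \eqref{share} it suffices to
show that $\E[1/(1+V)]\leq\kappa(Y)/m$. Since $V$ depends only on the ranks within groups,
we may take all scores to be iid uniform on $(0,1)$.

At $u=u_0$, the calibration scores of the group of $i$ are the elements of $A$ other than
the largest. Thus $V=\sum_{j\neq i}\ind{T_j<\theta_j}$, with the following thresholds. If
$d_j\geq N_j-1$, then $\theta_j=1$. Otherwise $\theta_j$ is the $(d_j+1)$-th smallest
element of $A$ when $j$ is in the group of $i$, and the $(d_j+1)$-th smallest calibration
score of the group of $j$ when it is not. The $(d+1)$-th smallest of $L$ uniform variables
has law $\mathrm{Beta}(d+1,L-d)$, so its reciprocal has mean $L/d$. In all cases, therefore,
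$\E[1/\theta_j]\leq N_j/d_j$.

The thresholds are independent of $(T_j)_{j\neq i}$. H\"older's inequality on the product
of the probability space with $[0,1]$ gives
\begin{align*}
\E\Big[\frac1{1+V}\Big]
&=\E\int_0^1(1-s)^V\,ds=\E\int_0^1\prod_{j\neq i}(1-s\theta_j)\,ds
\leq\prod_{j\neq i}\Big(\E\int_0^1(1-s\theta_j)^{m-1}\,ds\Big)^{\frac1{m-1}}\\
&\leq\prod_{j\neq i}\Big(\E\Big[\frac1{m\theta_j}\Big]\Big)^{\frac1{m-1}}
\leq\frac1m\prod_{j\neq i}(1-\lambda_{Y_{n+j}})^{-\frac1{m-1}}\leq\frac{\kappa(Y)}{m},
\end{align*}
where the last step uses $1-\lambda_{Y_{n+i}}\leq1-\min_k\lambda_k$.\qed

\section{A technical result}

The following case of the ballot theorem \citep{takacs1967} is used only in
\S~\ref{sec:exactproof}. We include the classical running minimum proof.

\begin{lemma}\label{lem:ballot}
Let $x_1,\dots,x_m\in(0,1]$, with repetitions allowed. The set of $s\in[0,1)$ for which the
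points $x_i-s$, reduced modulo $1$ to $(0,1]$, are accepted has Lebesgue measure
$1-\alpha$.
\end{lemma}

\begin{proof}
Let $f(t)=t-(\alpha/m)\sum_i\lfloor t-x_i\rfloor$. This function is right-continuous, has
slope $1$ between downward jumps, and satisfies $f(t+1)=f(t)+1-\alpha$. For $t\in(0,1]$, the
difference $f(s+t)-f(s)$ is $t$ minus $\alpha/m$ times the number of shifted points in
$(0,t]$. So the shifted points are accepted exactly when $f>f(s)$ on $(s,s+1]$, or
equivalently on $(s,\infty)$.

Put $g(s)=\min_{t\geq s}f(t)$. If $c<c'$ are consecutive jumps of $f$ and $s\in[c,c')$, then
$g(s)=\min\{f(s),g(c')\}$, and acceptance at $s$ means $f(s)<g(c')$. Since $f$ jumps
downward, $g$ is continuous. It is piecewise linear and, apart from finitely many points in
$[0,1)$, has slope $1$ where acceptance holds and slope $0$ elsewhere. The required measure
is therefore $g(1)-g(0)=1-\alpha$.
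\end{proof}

\end{document}
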